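# Exact Learning from a Single Informed Agent in Averaging-Learning Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popescu, Syatriadi and Vaidya showed that one well-placed informed agent makes a fixed averaging network converge to the truth. We ask how soon that agent can make the error exactly zero, for all initial opinions, by following a schedule of learning rates fixed in advance. Consider networks of $n\ge2$ agents on which some schedule of real rates achieves this. Then $2n^2-3n+2$ steps always suffice. If every self-weight is at least $2/3$, the worst-case time is exactly $n^2-n+1$, attained by an explicit strongly connected network. In the same class, positive rates need at most $n^2$ steps. If every self-weight exceeds $1/2$, a longer schedule can keep all rates in $(0,2)$, and the constant $2$ cannot be lowered.

## 1 Introduction

In the DeGroot model [4], agents form opinions by repeatedly averaging those of their neighbours. Popescu and Vaidya [10] added private feedback from a ground truth $\bar\sigma=\sigma\mathbf 1$. On a fixed network with row-stochastic matrix $A$, their dynamics read

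$$X_{t+1}=\underbrace{AX_t}_{\text{averaging}}+\underbrace{\mathcal E_t(\bar\sigma-X_t)}_{\text{learning}},\tag{1.1}$$

where $\mathcal E_t$ is the diagonal matrix of learning rates.

Popescu, Syatriadi and Vaidya proved that one learner can be enough. If its constant rate lies in the anchoring interval $(0,2A(i,i))$ and every agent has a walk to it, then $X_t\to\bar\sigma$ [9, Corollary 2.15]. They also treat time-varying rates and give stable examples outside the anchoring interval. Their convergence results, like those of the sequel [11], are asymptotic.

We ask how far the single-learner result can be improved. Can the learner bring everyone to the truth in finitely many steps, and how long must this take? We let $\mathcal E_t=\operatorname{diag}(\epsilon_t,0,\dots,0)$, where the rates may depend on $A$ but not on the opinions. All other agents simply average. This differs from finite-time consensus schemes such as those studied in [6], where weights change throughout the network.

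The closest earlier work is in control theory, where the problem is called nullification by memoryless output feedback. Aeyels and Willems [1] studied pole assignment by periodic gains. Artstein and Weiss [2] proved that a controllable and observable system $(A,b,c)$ with scalar input and output can be nullified if and only if $c^\top\operatorname{adj}(A)b\ne0$. Weiss [12] treated time-varying systems. The criterion for existence with real rates is therefore known. Both [2] and [12] estimate the time needed. The estimate we recall from that work is of order $n^4$, and nothing below depends on it. We know of no earlier sharp bound.

Our contributions concern networks on which exact learning with real rates is possible.

- For **real rates**, $2n^2-3n+2$ steps suffice. The bound improves to $n^2-n+1$ under a nondegeneracy condition that holds whenever all self-weights are at least $2/3$. Both bounds extend to general triples $(A,b,c)$.
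- We give a **matching lower bound**: for every $n\ge2$, some network with self-weights at least $2/3$ needs $n^2-n+1$ steps, however large the rates are.
- For **positive rates**, $n^2$ steps suffice in that class. When self-weights exceed $1/2$, rates in $(0,2)$ suffice in finite time, while rates in the anchoring interval may not.

Two ingredients are not new. Removing one dimension at a time is the approach of [2, 12]. Writing a gain as an input divided by an output is standard for rank-one bilinear systems [5]. Our main step is to remove a dimension while keeping the surviving subspace in general position, using the same few rates for both tasks.

Section 2 proves the upper bounds for real rates, Section 3 gives the lower bound, and Section 4 treats positive rates.

### 1.1 Summary of contributions

Every row assumes that exact learning is possible with real rates.

| Networks | Rates | Number of steps | Result |
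|---|---|---|---|
| all | real | at most $2n^2-3n+2$ | Theorem 2.9 |
| reversible | real | at most $\lceil 3n^2/4\rceil$ | Proposition 2.7 |
| self-weights $\ge2/3$ | real | worst case exactly $n^2-n+1$ | Corollary 3.3 |
| self-weights $\ge2/3$ | positive | at most $n^2$ | Theorem 4.2 |
| self-weights $>1/2$ | positive | at most $2n^2-3n+2$ | Theorem 4.2 |
| self-weights $>1/2$ | in $(0,2)$ | finite, and the cap $2$ is optimal | Theorems 4.3, 4.4 |

### 1.2 Notation and preliminaries

We write $M(i,j)$ and $x(i)$ for entries, and $e_i$ for the standard basis vectors. The digraph $G[M]$ has an arc $i\to j$ when $M(i,j)\ne0$. A self-loop counts as a cycle. For a set $U$ of indices, $\mathbb R^U$ denotes the vectors supported in $U$.

A **network** is a row-stochastic matrix $A$ of size $n\ge2$. It is **lazy** if every self-weight $A(i,i)$ exceeds $1/2$. It is **reversible** if $\pi(i)A(i,j)=\pi(j)A(j,i)$ for all $i,j$ and some positive vector $\pi$. We put $\mu(x)=\max_{i\ge2}|x(i)|$.

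For a real triple $(A,b,c)$ of size $n$, define

$$B(\epsilon)=A-\epsilon bc^\top,\qquad p(z)=\det(zI-A),\qquad q(z)=c^\top\operatorname{adj}(zI-A)b.$$

Then $B(\epsilon)$ has characteristic polynomial $p+\epsilon q$, and $c^\top(zI-B(\epsilon))^{-1}b=q/(p+\epsilon q)$.

For a network we always take $b=c=e_1$. Then $q(z)=\det(zI-C)$, where $C$ is $A$ without its first row and column. The error $Y_t=X_t-\bar\sigma$ satisfies $Y_{t+1}=B(\epsilon_t)Y_t$.

A schedule $(\epsilon_1,\dots,\epsilon_T)$ is **exact** if

$$B(\epsilon_T)\cdots B(\epsilon_1)=0.$$

For a network, $T(A)$ and $T_+(A)$ denote the least lengths of exact schedules with real and with positive rates, respectively.

Besides Gershgorin's theorem [7], we use two standard facts.

- A triple is **minimal** if the vectors $A^jb$ span $\mathbb R^n$ and the functionals $c^\top A^j$ span its dual. This holds if and only if $p$ and $q$ are coprime. Every nonzero real rational function vanishing at infinity equals $q/p$ for a minimal triple, unique up to a change of basis [8].
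- Projections of semialgebraic sets are semialgebraic. A dense semialgebraic subset of a real vector space contains $\{R\ne0\}$ for some nonzero polynomial $R$ [3].

## 2 Real learning rates and the stage digraph

### 2.1 Teachable networks

The following definition names the condition of Artstein and Weiss.

**Definition 2.1.** A triple, or a network, is **teachable** if $p$ and $q$ are coprime and $q(0)\ne0$. In that case exactly one matrix $B(\epsilon)$ is singular, namely

$$K=B(\epsilon_*),\qquad \epsilon_*=-p(0)/q(0).$$

We write $p_*=p+\epsilon_*q$, and let $r\ge1$ be the multiplicity of $0$ as a root of $p_*$.

**Proposition 2.2.** *Suppose that $(A,b,c)$ has an exact schedule. Then either $A$ is nilpotent, or there is a teachable triple of size $m\le n$ whose exact schedules become exact for $(A,b,c)$ after adding $n-m$ steps. If $A$ is invertible, then $(A,b,c)$ is itself teachable.*

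*Proof.* Let $S_2$ be the span of the vectors $A^jb$. Let $S_1$ be the subspace of $S_2$ on which every $c^\top A^j$ vanishes. Both are invariant under every $B(\epsilon)$, which acts as $A$ on $S_1$ and on $\mathbb R^n/S_2$. Hence $A$ is nilpotent on these two spaces. If $A$ is invertible, both spaces are zero. If $S_1=S_2$, then $A$ is nilpotent.

If $S_1\ne S_2$, the induced triple on $S_2/S_1$ is minimal and has an exact schedule. One factor of that schedule is singular, so the polynomials of the induced triple satisfy $p_0(0)+\epsilon q_0(0)=0$ for some $\epsilon$. Coprimality forces $q_0(0)\ne0$. To lift an exact schedule, add $n-\dim S_2$ steps before it and $\dim S_1$ steps after it. ∎

Lazy networks are invertible by Gershgorin's theorem, so teachability is necessary for them.

### 2.2 Stages and their digraph

Fix a teachable triple and put $d=n-r$. If $d=0$, then $K^n=0$ and $n$ steps suffice. We therefore assume $d\ge1$.

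Let $H=\operatorname{im}K^r$. Then $\dim H=d$, the restriction $F=K|_H$ is invertible, and $\mathbb R^n=H\oplus\ker K^r$. Split $b=b_H+b_0$ accordingly. The triple $(K,b,c)$ is minimal. Hence any $d$ consecutive vectors $F^jb_H$, with $j\in\mathbb Z$, form a basis of $H$. Likewise, any $d$ consecutive functionals $c^\top F^j$ form a basis of $H^*$.

Expand $f=q/p_*$ at the origin as $f(z)=\sum_j\nu_jz^j$. The coefficients are

$$\nu_{-j}=c^\top K^{j-1}b_0\quad(j\ge1),\qquad \nu_j=-c^\top F^{-j-1}b_H\quad(j\ge0).$$

From $q(0)\ne0$ and the bases above, we obtain

$$\nu_{-r}\ne0,\qquad (\nu_j,\dots,\nu_{j+d-1})\ne0\quad\text{for every }j\ge0.\tag{2.1}$$

A **stage of width $\ell$** consists of the rates $\epsilon_*-a_1,\dots,\epsilon_*-a_\ell$, followed by $r$ copies of $\epsilon_*$. It acts on $H$ as

$$M(a)=K^r(K+a_\ell bc^\top)\cdots(K+a_1bc^\top)\big|_H.$$

Put $D=\operatorname{diag}(a_1,\dots,a_\ell)$. Define an $\ell\times\ell$ matrix $N=N_\ell$ and maps $L:\mathbb R^\ell\to H$ and $O:H\to\mathbb R^\ell$ by

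$$N(t,s)=\nu_{s-t},\qquad Lu=-\sum_{t=1}^{\ell}u(t)F^{-t}b_H,\qquad (Ox)(t)=c^\top F^{t-1}x.$$

**Lemma 2.3.** *For every $a\in\mathbb R^\ell$:*

1. *$\dim\ker M(a)=\dim\ker(I-DN)$.*
2. *If $u=DNu$, then $M(a)Lu=0$.*
3. *If $w\ne0$ and $w^\top=w^\top ND$, then $w^\top OF^{-\ell-r}$ is a nonzero functional vanishing on $\operatorname{im}M(a)$.*

*Proof.* Let $\Lambda(t,s)=c^\top K^{t-1-s}b$ for $s<t$, and $\Lambda(t,s)=0$ otherwise. The formulas for $\nu_j$ give $N=OL+\Lambda$. If $x_1=x\in H$ and $x_{t+1}=Kx_t+u(t)b$, then

$$(c^\top x_t)_{t=1}^{\ell}=Ox+\Lambda u,\qquad K^rx_{\ell+1}=F^{\ell+r}(x-Lu).\tag{2.2}$$

During a stage, $u=D(Ox+\Lambda u)$. Since $\Lambda$ is strictly lower triangular,

$$F^{-\ell-r}M(a)=I-L(I-D\Lambda)^{-1}DO=I-LD(I-\Lambda D)^{-1}O.\tag{2.3}$$

Maps of the forms $I-XY$ and $I-YX$ have equal nullities. Thus (1) follows from

$$I-(I-D\Lambda)^{-1}DOL=(I-D\Lambda)^{-1}(I-DN).$$

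The hypothesis of (2) says that $(I-D\Lambda)u=DOLu$, so the first expression in (2.3) annihilates $Lu$.

The hypothesis of (3) says that $w^\top(I-\Lambda D)=w^\top OLD$. This shows that $w^\top O\ne0$, and that $w^\top O$ annihilates the second expression in (2.3). ∎

Let $v$ be a vertex on a cycle of $G[N]$. Let $U$ be the set of vertices with a walk to $v$, and $W$ the set of vertices reachable from $v$. Let $D'$ be $D$ with its $v$-th diagonal entry replaced by zero, and put

$$Q=(I-ND')^{-1}N=N(I-D'N)^{-1}.$$

We call $a$ **pivotal** if $I-DN$ is singular and the following open conditions hold:

- every $a_t$ is nonzero, and $I-ND'$ is invertible;
- $Q(t,v)\ne0$ for $t\in U$, and $Q(v,t)\ne0$ for $t\in W$.

**Lemma 2.4.** *Pivotal vectors exist. If $a$ is pivotal, then $M(a)$ has rank $d-1$, and there are vectors $u$ and $w$, with supports exactly $U$ and $W$, such that $u=DNu$ and $w^\top=w^\top ND$.*

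*Proof.* Regard $Q=N+ND'N+\cdots$ as a power series in the variables $a_t$, $t\ne v$. Its $(t,s)$ entry is a sum over the walks of positive length from $t$ to $s$ with no interior visit to $v$. Hence $Q(t,v)=0$ for $t\notin U$, and $Q(v,t)=0$ for $t\notin W$.

For each remaining entry in row or column $v$, take a shortest walk of positive length. It has no interior visit to $v$, and its $i$-th interior vertex is at distance exactly $i$ from its start. The walk is therefore determined by its monomial, which cannot cancel. So these entries are nonzero rational functions. Choose nonzero real values of the $a_t$, $t\ne v$, at which $I-ND'$ is invertible and none of these entries vanishes.

We have the factorizations

$$I-ND=(I-ND')(I-a_vQe_ve_v^\top),\qquad I-DN=(I-a_ve_ve_v^\top Q)(I-D'N).$$

These matrices are singular precisely when $a_vQ(v,v)=1$, and then their nullity is one. Thus $a_v=1/Q(v,v)$ gives a pivotal vector. For any pivotal vector, $u=DQe_v$ and $w=DQ^\top e_v$ have the stated properties. The rank follows from Lemma 2.3(1). ∎

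The next proposition reduces all our upper bounds on time to statements about $G[N]$.

**Proposition 2.5.**

1. *Let $\ell_1,\dots,\ell_d$ be positive integers. Suppose that each $G[N_{\ell_k}]$ has a vertex on a cycle for which $U$ contains $d-k+1$ consecutive integers and $W$ contains $k$ consecutive integers. Then there is an exact schedule of length $r+\sum_{k=1}^d(\ell_k+r)$.*
2. *Suppose that $\epsilon_*>0$, that $\ell\ge\max(d,2)$, and that $G[N_\ell]$ is strongly connected. Suppose also that for a dense set of $x\in H$ there is a vector $u$ with $Lu=x$ and*
$$(Nu)(t)\ne0,\qquad \frac{u(t)}{(Nu)(t)}<\epsilon_*\qquad(1\le t\le\ell).\tag{2.4}$$
*Then there is an exact schedule of length $r+d(\ell+r)$ with positive rates.*

*Proof.* We first prove (1). Let $Z_k\subseteq H^k$ consist of the tuples whose members are all sent to zero by one succession of stages of widths $\ell_k,\dots,\ell_1$. We show by induction that $Z_k$ is dense, starting from the point $Z_0=H^0$. It follows that $Z_d$ contains a basis of $H$. The corresponding stages, preceded by $r$ copies of $\epsilon_*$, form the required schedule.

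The set $Z_{k-1}$ is semialgebraic and dense, so it contains $\{R\ne0\}$ for a nonzero polynomial $R$. Write $\ell=\ell_k$, and fix the vertex given by the hypothesis.

*Step 1 (moving the image).* We find a pivotal $a^1$ and vectors $x_2,\dots,x_k\in H$ with

$$R\big(M(a^1)x_2,\dots,M(a^1)x_k\big)\ne0.\tag{2.5}$$

Take a pivotal $a^0$ and its vector $w^0$ from Lemma 2.4. For $w\in\mathbb R^W$ near $w^0$, put

$$a_t=\frac{w(t)}{(w^\top N)(t)}\quad(t\in W),\qquad a_t=a^0_t\quad(t\notin W).$$

The denominators are nonzero at $w^0$, where this formula returns $a^0$. No arc leaves $W$, so $w^\top N$ is supported in $W$. Therefore $w^\top=w^\top ND$, and $a$ is pivotal. By Lemmas 2.3 and 2.4, the image of $M(a)$ is exactly the kernel of $w^\top OF^{-\ell-r}$.

As $w$ varies, these functionals fill a relatively open subset $\Omega$ of a subspace of $H^*$. The subspace has dimension at least $k$, because $W$ contains $k$ consecutive integers. Choose independent $\omega_1,\dots,\omega_k$ in it with $\omega_1\in\Omega$. Choose $h_2,\dots,h_k\in H$ with $\omega_i(h_j)=\delta_{ij}$.

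Every tuple near $(h_2,\dots,h_k)$ is annihilated by some $\omega_1+\sum_{i\ge2}s_i\omega_i\in\Omega$. Indeed, the $s_i$ solve a linear system whose matrix is near the identity and whose right side is near zero. One such tuple has $R\ne0$. It lies in the image of a pivotal stage, which proves (2.5).

*Step 2 (moving the kernel).* For $u\in\mathbb R^U$, define the rational map $a(u)$ by

$$a_t(u)=\frac{u(t)}{(Nu)(t)}\quad(t\in U),\qquad a_t(u)=a^1_t\quad(t\notin U).$$

No arc enters $U$ from outside, so $Nu$ is supported in $U$. By Lemma 2.3(2), $M(a(u))Lu=0$ wherever the denominators are nonzero.

At the vector $u$ that Lemma 2.4 attaches to $a^1$, the denominators are nonzero and $a(u)=a^1$. By (2.5), the rational function

$$(u,x_2,\dots,x_k)\longmapsto R\big(M(a(u))x_2,\dots,M(a(u))x_k\big)$$

is not identically zero. Choose a nonzero polynomial $P$ such that, on $\{P\ne0\}$, the denominators and this function are all nonzero. Then

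$$P(u,x_2,\dots,x_k)\ne0\quad\Longrightarrow\quad(Lu,x_2,\dots,x_k)\in Z_k.\tag{2.6}$$

*Step 3 (density).* The hypothesis on $U$ gives $\dim L\mathbb R^U\ge d-k+1$. So, for $(x_2,\dots,x_k)$ in an open dense set, the polynomial $P(\cdot,x_2,\dots,x_k)$ is nonzero and

$$L\mathbb R^U+\operatorname{span}(x_2,\dots,x_k)=H.$$

For such a tuple, the vectors $x_1=Lu+\sum_{j\ge2}s_jx_j$ with $P(u,x_2,\dots,x_k)\ne0$ are dense in $H$. By (2.6) and linearity, $(x_1,\dots,x_k)\in Z_k$. This proves (1).

For (2), take every $\ell_k=\ell$, and define $Z_k$ using only stages with positive rates. Now $U$ and $W$ contain every vertex, and $L$ is onto. Steps 1 and 2 produce $P$ as before, since the auxiliary vector $a^1$ need not give positive rates. Implication (2.6) holds provided that $u$ also satisfies (2.4).

For $(x_1,\dots,x_k)$ in an open dense set, $P(\cdot,x_2,\dots,x_k)$ is not identically zero on the affine space $L^{-1}(x_1)$. For a dense set of $x_1$, condition (2.4) defines a nonempty relatively open subset of that space. When both hold, this subset contains a point with $P\ne0$. Hence $Z_k$ is again dense. ∎

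### 2.3 The case where $r=1$

**Theorem 2.6.** *A teachable triple with $r=1$ has an exact schedule of length at most $n^2-n+1$.*

*Proof.* Take every $\ell_k=d=n-1$. By (2.1), the digraph $G[N_d]$ contains all arcs $t\to t-1$. It also contains all arcs $t\to t+\kappa$ for some $0\le\kappa\le d-1$. Thus every interval of $\kappa+1$ vertices carries a cycle, and every vertex lies on a cycle.

For $v=k$ we have $U\supseteq\{k,\dots,d\}$ and $W\supseteq\{1,\dots,k\}$. Proposition 2.5(1) gives an exact schedule of length $1+(n-1)n$. ∎

**Proposition 2.7.** *Let $A$ be a teachable network.*

1. *If every self-weight is at least $2/3$, then $r=1$.*
2. *If $A$ is reversible, then $r=1$ and $T(A)\le\lceil3n^2/4\rceil$.*

*Proof.* (1) Since $C$ is invertible, $\ker K$ is spanned by a vector $x$ with $x(1)=1$. If $r\ge2$, there is an $x'$ with $Kx'=x$. Subtracting a multiple of $x$, we may assume $x'(1)=0$.

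The matrices $K$ and $A$ agree outside the entry $(1,1)$. The rows at which $\mu(x)$ and $\mu(x')$ are attained give

$$\tfrac23\mu(x)\le\tfrac13\max(1,\mu(x)),\qquad \tfrac13\mu(x')\le\mu(x).$$

The first inequality implies $\mu(x)\le1/2$. The first row of $Kx'=x$ now gives $1\le\tfrac13\mu(x')\le\tfrac12$, a contradiction.

(2) A diagonal similarity makes $K$ symmetric. By coprimality, $f(z)=\sum_{i=1}^n\rho_i/(z-\lambda_i)$ with distinct real $\lambda_i$ and positive $\rho_i$. Hence $r=1$ and

$$\nu_1=-\sum_{\lambda_i\ne0}\rho_i/\lambda_i^2\ne0.$$

So $G[N_\ell]$ is strongly connected for every $\ell\ge2$. For $n\ge3$, apply Proposition 2.5(1) with $\ell_k=\max(k,n-k)$. The length is $n+\sum_k\ell_k=\lceil3n^2/4\rceil$. For $n=2$, use Theorem 2.6. ∎

### 2.4 The case where $r$ is arbitrary

Let $h$ be the greatest common divisor of $\{j:\nu_j\ne0\}$, so that $f$ is a function of $z^h$. For a network, $f(z)\sim1/z$ at infinity, and therefore $h=1$.

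**Lemma 2.8.** *If $h=1$, then $G[N_\ell]$ is strongly connected for $\ell=2d+r-1$. If $r=1$, it is also strongly connected for $\ell=n$.*

*Proof.* By (2.1), choose $1\le\kappa\le d$ with $\nu_\kappa\ne0$, and put $g=\gcd(r,\kappa)$. In both cases $\ell\ge r+\kappa$. On an interval of $r+\kappa$ vertices, the arcs $t\to t+\kappa$ and $t\to t-r$ realize addition of $\kappa$ modulo $r+\kappa$. The cycles of this permutation are the residue classes modulo $g$. Sliding the interval shows that each residue class lies in one strongly connected component. This settles the case $g=1$, and in particular the case $r=1$.

Let $\tau$ be a prime dividing $g$, and $\zeta$ a primitive $\tau$-th root of unity. Since $h=1$, the function

$$f(z)-f(\zeta z)=\sum_j\nu_j(1-\zeta^j)z^j$$

is nonzero. It is a polynomial of degree at most $2n-1$ divided by $p_*(z)p_*(\zeta z)$, which vanishes to order $2r$ at the origin. Hence $\nu_j\ne0$ for some $j$ with $-r\le j\le2d-1$ and $\tau\nmid j$.

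Since $g\le\min(r,d)$, we have $|j|+g\le\ell$. So every residue class sends an arc to its translate by $j$. As $\tau$ varies, these integers $j$ generate $\mathbb Z/g\mathbb Z$, which proves the lemma. ∎

**Theorem 2.9.** *Every teachable triple has an exact schedule. Any triple of size $n$ that has an exact schedule has one of length at most*

$$n+2(n-1)^2=2n^2-3n+2.$$

*Proof.* By Proposition 2.2, it suffices to prove the bound for teachable triples. If $h=1$, Lemma 2.8 and Proposition 2.5(1) give the length

$$r+d(2n-1)=n+2d(n-1)\le n+2(n-1)^2.$$

If $h>1$, write $f(z)=f_0(z^h)$. A minimal triple $(K',b',c')$ for $f_0$ is teachable, has size $m=n/h$, and falls under the case just proved. By uniqueness of minimal triples, there is a basis in which $K+abc^\top$ acts on $(\mathbb R^m)^h$ as

$$(x_1,\dots,x_h)\longmapsto\big(x_2,\dots,x_h,(K'+ab'c'^\top)x_1\big).$$

Take an exact schedule for the smaller triple and repeat each value of $a$ exactly $h$ times. The resulting schedule is exact, and its length is at most $h(2m^2-3m+2)\le2n^2-3n+2$. ∎

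## 3 The lower bound

On the directed path of [9, Example 2.19], the constant rate $1$ is exact after $n$ steps. We now give the followers self-weights and let the learner listen to them with binomial weights.

**Definition 3.1.** Let $n\ge2$ and $\alpha,\lambda\in(0,1)$. The **binomial chain** is the network whose nonzero entries are $A(1,1)=1-\alpha$ and

$$A(j,j)=\lambda,\qquad A(j,j-1)=1-\lambda,\qquad A(1,j)=\eta\binom nj\Big(\frac{\lambda}{1-\lambda}\Big)^{j-1}\qquad(2\le j\le n).$$

Here $\eta>0$ is chosen so that the first row sums to one. The digraph $G[A]$ is strongly connected.

**Theorem 3.2.** *Every binomial chain is teachable and satisfies $T(A)=n^2-n+1$.*

*Proof.* We have $q(z)=(z-\lambda)^{n-1}$. Put $s=\lambda/(z-\lambda)$ and $\beta=\eta/\lambda$. Taking a Schur complement and using the binomial theorem gives

$$\frac{p(z)}{q(z)}=z-A(1,1)-\eta\sum_{j=2}^n\binom njs^{j-1}=(1+\beta)z-A(1,1)+(n-1)\eta-\beta\frac{z^n}{q(z)}.$$

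Thus $p(\lambda)=-\beta\lambda^n\ne0$, and the network is teachable. Moreover,

$$\epsilon_*=A(1,1)-(n-1)\eta,\qquad p_*(z)=(1+\beta)zq(z)-\beta z^n.$$

In particular $r=1$, and Theorem 2.6 gives $T(A)\le n^2-n+1$.

For the lower bound, observe that

$$f(z)=\frac1{(1+\beta)z}\left(1-\frac{\beta z^{n-1}}{(1+\beta)q(z)}\right)^{-1}.$$

Hence $\nu_j=0$ for $0\le j\le n-3$, and $N_\ell$ is strictly lower triangular for $\ell\le n-2$. By Lemma 2.3(1), every stage of width at most $n-2$ is invertible on $H$, whatever its rates. This includes width zero, where the stage is $F$.

Now follow the ranks of the partial products of an exact schedule. The rank can fall only at a step with rate $\epsilon_*$, and then only by one. So it falls at $n$ times $t_1<\dots<t_n$.

After step $t_i$, the image of the partial product lies in $H$. Steps $t_i+1,\dots,t_{i+1}$ form a stage of width $t_{i+1}-t_i-1$ that annihilates a nonzero vector of $H$. Therefore $t_{i+1}-t_i\ge n$, and $t_n\ge1+(n-1)n$. ∎

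**Corollary 3.3.** *Let $n\ge2$. Among networks of size $n$ that have an exact schedule and whose self-weights are all at least $2/3$, the maximum of $T(A)$ is $n^2-n+1$.*

*Proof.* The upper bound follows from Propositions 2.2 and 2.7(1) and Theorem 2.6. It is attained by any binomial chain with $\alpha\le1/3$ and $\lambda\ge2/3$. ∎

**Example 3.4.** For $n=3$ and $\alpha=\lambda=1/2$, the binomial chain is

$$A=\begin{pmatrix}1/2&3/8&1/8\\1/2&1/2&0\\0&1/2&1/2\end{pmatrix}.$$

Here $\epsilon_*=1/4$, and $\ker K$ is spanned by $(1,-1,1)^\top$. The schedule

$$\Big(\frac14,\ \frac{37}{48},\ 4,\ \frac14,\ 4,\ \frac{37}{48},\ \frac14\Big)$$

is exact. After step 1 the error lies in the span of $(6,-31,86)^\top$ and $(0,1,-2)^\top$. Steps 2 and 3 carry the first vector into $\ker K$, and steps 2 to 6 carry the second there. By Theorem 3.2, no schedule of six steps is exact.

## 4 Positive learning rates

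Section 2 allowed negative rates, whereas the rates in [9] are nonnegative. We now show that on lazy networks positivity costs little.

Some variation and some large rates remain necessary. A constant rate is never exact on a lazy network, because $\operatorname{tr}B(\epsilon)^2\ge A(2,2)^2>0$. Nor is a schedule with every $\epsilon_t\le A(1,1)$, because its factors are nonnegative and their product has a positive $(2,2)$ entry.

Let $A$ be lazy and teachable. The eigenvalues of $A$ and $C$ have positive real parts, so

$$\tilde p(z)=\det(zI+A)=\sum_{j=0}^n\tilde p_jz^j,\qquad \tilde q(z)=\det(zI+C)=\sum_{j=0}^{n-1}\tilde q_jz^j$$

have positive coefficients. In particular, $\epsilon_*=\tilde p_0/\tilde q_0>0$.

We use the standard controller coordinates [8]. Write $\operatorname{adj}(zI-A)e_1=\sum_{j=0}^{n-1}g_jz^j$. By minimality, the $g_j$ form a basis. Let $p_j$ and $q_j$ be the coefficients of $p$ and $q$, with $q_n=0$.

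**Lemma 4.1.** *For a real sequence $(\xi_t)$, put $x_t=\sum_{j=0}^{n-1}\xi_{t+j}g_j$ and $\phi_t=(-1)^t\xi_t$. Then*

$$x_t(1)=\sum_jq_j\xi_{t+j},\qquad x_{t+1}=Ax_t+\Big(\sum_jp_j\xi_{t+j}\Big)e_1.$$

*Moreover, $x_{t+1}=B(\epsilon_t)x_t$ with*

$$\epsilon_t=\frac{\sum_j\tilde p_j\phi_{t+j}}{\sum_j\tilde q_j\phi_{t+j}},\tag{4.1}$$

*whenever the denominator, which equals $\pm x_t(1)$, is nonzero.*

*Proof.* We have $g_j(1)=q_j$. Comparing coefficients in $(zI-A)\sum_jg_jz^j=p(z)e_1$ gives $g_{j-1}-Ag_j=p_je_1$, where $g_{-1}=g_n=0$. These give the first two identities. Formula (4.1) follows from $p_j=(-1)^{n-j}\tilde p_j$ and $q_j=(-1)^{n-1-j}\tilde q_j$. ∎

### 4.1 Positive rates in quadratic time

**Theorem 4.2.** *A lazy teachable network satisfies $T_+(A)\le2n^2-3n+2$. If $r=1$, in particular if every self-weight is at least $2/3$, then $T_+(A)\le n^2$.*

*Proof.* Since $K$ is not nilpotent, $d\ge1$. Take $\ell=n$ if $r=1$, and $\ell=2d+r-1$ otherwise. Then $\ell\ge n$, and $G[N_\ell]$ is strongly connected by Lemma 2.8. The length $r+d(\ell+r)$ equals $n^2$ in the first case, and is at most $2n^2-3n+2$ in both. It remains to verify (2.4).

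Apply Lemma 4.1 with $\phi_t=1$ for $n+1\le t\le\ell+r$, and $\phi_t=0$ otherwise. Then $x_1=x_{\ell+r+1}=0$, and

$$x_{t+1}=Kx_t+u^\circ(t)e_1,\qquad u^\circ(t)=\sum_j(p_j+\epsilon_*q_j)\xi_{t+j}.$$

Because $z^r$ divides $p_*$, we have $u^\circ(t)=0$ for $t>\ell$. Regard $u^\circ$ as a vector in $\mathbb R^\ell$. By (2.2), $Lu^\circ=0$ and $(Nu^\circ)(t)=x_t(1)$.

For $2\le t\le\ell$, both sums in (4.1) are positive. Hence $u^\circ$ satisfies (2.4) at these indices. At the first index, $u^\circ(1)=\xi_{n+1}\ne0$.

By minimality, the vectors $x\in H$ with $x(1)\ne0$ are dense in $H$. Fix one, choose $\bar u$ with $L\bar u=x$, and put $u=\bar u+su^\circ$. Then $Lu=x$. The first row of $\Lambda$ is zero, so $(Nu)(1)=x(1)$.

For large $|s|$, condition (2.4) holds at every $t\ge2$. For the appropriate sign of $s$, the ratio $u(1)/x(1)$ tends to $-\infty$, so it also holds at $t=1$. Proposition 2.5(2) completes the proof. ∎

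Since $T_+(A)\ge T(A)$, Theorem 3.2 shows that the bound $n^2$ is within $n-1$ steps of the worst case.

### 4.2 Rates below 2

**Theorem 4.3.** *Every lazy teachable network has an exact schedule with all rates in $(0,2)$.*

*Proof.* It suffices to send an arbitrary $x\ne0$ to zero with such rates. Doing this to a nonzero vector in the image of the current product lowers its rank, so at most $n$ repetitions give an exact schedule.

*Step 1 (exciting an alternating mode).* The first Gershgorin disc of $B(2)$ lies in $\operatorname{Re}z\le-1$, so it is disjoint from the others and contains one real eigenvalue. The other discs lie in the open right half-plane and in $\{|z|<1\}\cup\{1\}$. The point $1$ is not an eigenvalue, since $p(1)=0\ne q(1)$. By continuity, for $\epsilon<2$ close to $2$,

$$p(z)+\epsilon q(z)=(z+\theta)\prod_{i=1}^{n-1}(z-\lambda_i),\qquad \operatorname{Re}\lambda_i>0,\quad|\lambda_i|<\theta.$$

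The left eigenvector for $-\theta$ is $e_1^\top(A+\theta I)^{-1}$. By minimality, $e_1^\top(A+\theta I)^{-1}x$ is a nonzero rational function of $\theta$. By coprimality, different values of $\epsilon$ give different values of $\theta$. We may therefore fix $\epsilon\in(0,2)$ as above so that $x$ has a nonzero component along the dominant eigenvector $\sum_j(-\theta)^jg_j$.

Run the constant rate $\epsilon$ from $x_1=x$. The trajectory has the form in Lemma 4.1, with $\sum_j(p_j+\epsilon q_j)\xi_{t+j}=0$. The ratio $\phi_t/\theta^t$ tends to a nonzero limit.

*Step 2 (stopping it).* Fix a large $m$ and replace $\xi_t$ by zero for $t\ge m+n$. This leaves $x_m$ unchanged and makes $x_{m+n}=0$. For $0\le i\le n-1$, the rate (4.1) at time $m+n-1-i$ is defined for large $m$, and as $m\to\infty$ it tends to

$$\epsilon^{(i)}=\frac{\sum_{j\le i}\tilde p_j\theta^j}{\sum_{j\le i}\tilde q_j\theta^j}>0.$$

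The polynomial $\psi(z)=\prod_{k=1}^{n-1}(z+\lambda_k)$ has positive coefficients $\psi_j$, and $\epsilon\tilde q-\tilde p=(\theta-z)\psi$. Its partial sums telescope:

$$\sum_{j\le i}(\epsilon\tilde q_j-\tilde p_j)\theta^j=\psi_i\theta^{i+1}>0.$$

Thus $0<\epsilon^{(i)}<\epsilon<2$. For large $m$, every rate used lies in $(0,2)$. ∎

The next result shows that the anchoring interval can be too short for exact learning.

**Theorem 4.4.** *Let $A$ be a network with $1-A(1,1)\ge6\max_{i\ge2}(1-A(i,i))$. Then every product of matrices $B(\epsilon_t)$ with $0\le\epsilon_t\le2A(1,1)$ has rank at least $n-1$.*

*Consequently, for every $n\ge2$ and $0<R<2$, some teachable network of size $n$ with self-weights at least $2/3$ has no exact schedule with rates in $[0,R]$.*

*Proof.* Put $\alpha=1-A(1,1)$. Suppose that $\mu(x)>0$ and $|x(1)|\le2\mu(x)$. Let $x'=B(\epsilon)x$ with $0\le\epsilon\le2A(1,1)$. The first row, and the row at which $\mu(x)$ is attained, give

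$$|x'(1)|\le(2-\alpha)\mu(x),\qquad \mu(x')\ge\Big(1-\frac\alpha6-\frac{2\alpha}6\Big)\mu(x)=\Big(1-\frac\alpha2\Big)\mu(x).$$

Hence $\mu(x')>0$ and $|x'(1)|\le2\mu(x')$. By induction, every such product is injective on the hyperplane $x(1)=0$.

For the second claim, take a binomial chain with $\alpha=\min(1/3,\,1-R/2)$ and $\lambda=1-\alpha/6$. ∎

**Remark 4.5.** Under a fixed cap $R$ on the absolute values of the rates, the time cannot be bounded in terms of $n$ alone. On a binomial chain, the $(2,2)$ entry of a product of $T$ such factors differs from $1$ by at most $2(1-\lambda)T(1+R)^T$. For fixed $T$ and $R$, this is less than $1$ when $\lambda$ is close to $1$. The quadratic-time schedules of Theorem 4.2 must therefore use large rates on some networks.

## 5 Conclusion

On a teachable network, a single informed agent can replace asymptotic convergence by exact learning in quadratically many steps. When all self-weights are at least $2/3$, the worst-case time is $n^2-n+1$ for real rates, and lies between $n^2-n+1$ and $n^2$ for positive rates. On lazy teachable networks, $2$ is the smallest cap on nonnegative rates that always permits exact learning.

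Three questions are left open. We do not know whether $n^2-n+1$ steps suffice when $r\ge2$, where we prove only $2n^2-3n+2$. We do not know the exact worst case for positive rates. Finally, the extremal networks are not reversible once $n\ge4$, and we have no superlinear lower bound for reversible networks.

## References

[1] D. Aeyels and J. L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica* 28 (1992), 1159–1168.

[2] Z. Artstein and G. Weiss. State nullification by memoryless output feedback. *Mathematics of Control, Signals, and Systems* 17 (2005), 38–56.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*, Chapter 2. Springer, 1998.

[4] M. H. DeGroot. Reaching a consensus. *Journal of the American Statistical Association* 69 (1974), 118–121.

[5] M. E. Evans and D. N. P. Murthy. Controllability of a class of discrete time bilinear systems. *IEEE Transactions on Automatic Control* 22 (1977), 78–83.

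[6] J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. *Automatica* 50 (2014), 635–640.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*, Theorem 6.1.1. Cambridge University Press, 1985.

[8] T. Kailath. *Linear Systems*, Chapter 2. Prentice-Hall, 1980.

[9] I. Popescu, J. Syatriadi and T. Vaidya. Anchoring and mixed-norm contractions in averaging-learning dynamics. arXiv:2602.22627, 2026.

[10] I. Popescu and T. Vaidya. Averaging plus learning models and their asymptotics. *Proceedings of the Royal Society A* 479 (2023), 20220681.

[11] I. Popescu and T. Vaidya. Rank-one fluctuations in averaging-learning dynamics. arXiv:2607.18690, 2026.

[12] G. Weiss. Memoryless output nullification and canonical forms, for time varying systems. arXiv:math/0503292, 2005.
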